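# Consistency Training via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models can be learned without a teacher, but the theorem behind this fact rests on Taylor expansions whose remainders are awkward to control. The theorem, due to Song, Dhariwal, Chen and Sutskever, says that the training and distillation losses differ by $o(\Delta t)$, where $\Delta t$ is the step size. We give a proof that expands nothing. The two losses apply a conditional expectation, a network and a metric in different orders, and Jensen's inequality bounds the cost of reordering them. Under the original hypotheses, this gives an explicit two-sided bound at every step size. For bounded losses it improves $o(\Delta t)$ to the optimal $O(\Delta t^2)$. The original statement leaves control of the losses implicit, and we show that it fails without any. We also include a short proof of the companion error bound for distillation.

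## 1. Introduction

Consistency models (Song et al., 2023) replace the iterative sampler of a diffusion model with one network evaluation. They are learned either by *consistency distillation* (CD), which queries a score model, or by *consistency training* (CT), which uses only data. Theorem 2 of Song et al. (2023) connects the two: with an exact score and the Euler solver, the losses agree up to $o(\Delta t)$. We regard it as the main theorem of that paper, because it supports treating consistency models as generative models in their own right. However, its proof expands the network in space and time, expands the metric, substitutes a score estimator, and then undoes both expansions. Along the way it averages pointwise $o(\cdot)$ terms without a dominating bound.

We aim for a proof with no remainders to control. Let $w$ be the input of the target network in CT, let $g$ be that network, and let $\ell$ measure distance to the online network's output. Write $\mathbb E'$ for expectation given the online network's input. The Euler step equals $\mathbb E'w$, as Lai et al. (2025) also use. So the two losses are weighted averages of the two ends of the chain

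$$
\underbrace{\mathbb E'\,\ell(g(w))}_{\text{CT}}\;\approx\;\ell(\mathbb E'\,g(w))\;\approx\;\underbrace{\ell(g(\mathbb E'\,w))}_{\text{CD}}. \tag{1}
$$

Our simplification is to insert the middle term. Each link then moves the expectation through a single function with bounded second derivative, which is what the hypotheses provide. By Jensen's inequality, each move costs at most a multiple of the conditional variance of $w$, which has order $\Delta t^2$.

The resulting proof has no Taylor expansion, no chain rule and no limit under an expectation. It needs no moment assumption on the data, and it drops the original integrability assumption on the score.

## 2. Diffusion Models

Let $p_{\rm data}$ be a probability measure on $\mathbb R^D$, and fix $0<\epsilon<T$. Write $\gamma_t$ for the density of $\mathcal N(0,t^2I)$. If $x\sim p_{\rm data}$ and $z\sim\mathcal N(0,I)$ are independent, then $x+tz$ has the positive density

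$$
p_t(y)=\int\gamma_t(y-x)\,p_{\rm data}(\mathrm dx).
$$

A score model $s_\phi(y,t)$ approximates $\nabla\log p_t(y)$. Samples are drawn by integrating the empirical probability flow ODE (Song et al., 2021; Karras et al., 2022)

$$
\frac{\mathrm dx_t}{\mathrm dt}=-t\,s_\phi(x_t,t) \tag{2}
$$

from $T$ down to $\epsilon$. Whenever we refer to its trajectories, we take the ODE to be well posed: solutions exist on $[\epsilon,T]$, are unique, and depend continuously on their initial values.

Several works study how well consistency models learn this flow. Lyu et al. (2023) bound the sampling error when the distillation loss is small but nonzero. Song & Dhariwal (2023) show that agreement of the CT and CD losses does not make their common limit a useful objective when the online and target parameters differ. Issenhuth et al. (2025) show that the losses no longer agree after rescaling.

The simplest earlier argument we know for the agreement itself is that of Lai et al. (2025). They identify the exact-score step with a conditional mean and Taylor expand the composite loss about that mean, leaving a remainder of order $\Delta t^2$. Our account of their argument is from memory. We keep its first step and replace the second, and we compare the proofs in Section 6.1.

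## 3. Consistency Models

We recall the setting of Song et al. (2023).

**Definition.** The *consistency function* $f(x,t;\phi)$ is the value at time $\epsilon$ of the solution of Eq. (2) through $(x,t)$. A *consistency model* is a measurable map $f_\theta:\mathbb R^D\times[\epsilon,T]\to\mathbb R^D$ satisfying the *boundary condition* $f_\theta(x,\epsilon)=x$. Learning involves two such models, the online network $f_\theta$ and the target network $f_{\theta^-}$.

**Discretization.** Fix a grid $\epsilon=t_1<\dots<t_N=T$ with largest step $\Delta t$. Independently draw $x\sim p_{\rm data}$, $z\sim\mathcal N(0,I)$, and $n$ uniform on $\{1,\dots,N-1\}$. Set

$$
y=x+t_{n+1}z,\qquad w=x+t_nz,\qquad \hat w=y-(t_{n+1}-t_n)\,\Phi(y,t_{n+1};\phi).
$$

Here $\Phi$ specifies a one-step solver for Eq. (2). The Euler solver is $\Phi(y,t;\phi)=-t\,s_\phi(y,t)$.

**Losses.** Let $\lambda>0$ be a weight. Let $d\ge0$ be a function on $\mathbb R^D\times\mathbb R^D$ that vanishes exactly on the diagonal, called the metric.

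**Definition 1.** The CD and CT losses, with values in $[0,\infty]$, are

$$
\begin{aligned}
\mathcal L^N_{\rm CD}&=\mathbb E\big[\lambda(t_n)\,d\big(f_\theta(y,t_{n+1}),f_{\theta^-}(\hat w,t_n)\big)\big],\\
\mathcal L^N_{\rm CT}&=\mathbb E\big[\lambda(t_n)\,d\big(f_\theta(y,t_{n+1}),f_{\theta^-}(w,t_n)\big)\big].
\end{aligned}
$$

## 4. Analyzing Distillation via Telescoping

For completeness we begin with Theorem 1 of Song et al. (2023), which says that a model with zero CD loss inherits the order of the solver. It is not used later.

**Theorem 1.** *Suppose that $f_\theta(\cdot,t)$ is $L$-Lipschitz for every $t$. Suppose also that, from any starting point, the solver step from $t_{k+1}$ to $t_k$ has error at most $C_0(t_{k+1}-t_k)^{p+1}$, where $p\ge1$. If $\theta^-=\theta$ and $\mathcal L^N_{\rm CD}=0$, then*

$$
\sup_{n,x}\|f_\theta(x,t_n)-f(x,t_n;\phi)\|\le LC_0(T-\epsilon)\,\Delta t^p .
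$$

*Proof.* Sum the increments of $f_\theta$ along an exact trajectory; see Appendix A.2. ∎

This is the original induction written as one sum, a classical device (Hairer et al., 1993). Jutras-Dubé et al. (2025) also use telescoping in a related setting. We claim no new idea here, and add only the passage from almost every point to every point.

## 5. Analyzing Training in Isolation via Jensen's Inequality

We now state the main result. For a $C^2$ map $\varphi$, let $\|\varphi''\|$ be the supremum of $\|\varphi''(a)[u,v]\|$ over points $a$ and unit vectors $u,v$. As in the original theorem, derivatives of $f_{\theta^-}$ are taken jointly in $(x,t)$.

**Theorem 2.** *Let $d$ and $f_{\theta^-}$ be $C^2$, with $\|d''\|\le K$ and $\|f_{\theta^-}''\|\le B$, and let $\lambda\le\Lambda$. Suppose that CD uses the Euler solver with $s_\phi(\cdot,t)=\nabla\log p_t$. Put*

$$
L_0=1+B(T-\epsilon),\qquad C=\tfrac18\Lambda KD\,\big(4L_0^2+B^2(D+2)\big).
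$$

*Then, for every grid and every online network,*

$$
\begin{aligned}
\mathcal L^N_{\rm CT}&\le(1+\Delta t^2)\big(\mathcal L^N_{\rm CD}+C\Delta t^2\big),\\
\mathcal L^N_{\rm CD}&\le(1+\Delta t^2)\big(\mathcal L^N_{\rm CT}+C\Delta t^2\big).
\end{aligned}\tag{3}
$$

*In particular, along any sequence of grids with $\Delta t\to0$:*

*(a) If either loss stays bounded, then $\mathcal L^N_{\rm CD}=\mathcal L^N_{\rm CT}+O(\Delta t^2)$.*

*(b) If $\inf_N\mathcal L^N_{\rm CD}>0$, then $\liminf_N\mathcal L^N_{\rm CT}>0$.*

*Proof.* We bound both links of Eq. (1) by Jensen's inequality (Lemma 1). Appendix A.3 has every step. ∎

Parts (a) and (b) strengthen the two conclusions of Song et al. (2023), which they write as $\mathcal L^N_{\rm CD}=\mathcal L^N_{\rm CT}+o(\Delta t)$ and $\mathcal L^N_{\rm CT}\ge O(\Delta t)$.

The boundedness in (a) is not printed in the original statement, which places no condition on the size of $f_\theta$. Some such condition is necessary: Proposition 1 shows that the additive conclusion is otherwise false. Eq. (3) is a form of the theorem that holds without one.

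Boundedness is automatic in the usual setting, where $p_{\rm data}$ has a finite second moment and $\|f_\theta(x,t)\|\le A(1+\|x\|)$ for some $A$. Indeed, Lemma 1(b) with $\eta=1$ gives $d(a,b)\le K\|a-b\|^2$. The target network also grows at most linearly, uniformly in $t$, by Step 2 of the proof. Hence $\mathcal L^N_{\rm CT}$ is bounded over all grids.

## 6. Comparisons and Examples

### 6.1. Earlier Proofs

The original proof linearizes $f_{\theta^-}$ and $d$, and then reassembles them. Expanding about the conditional mean, as Lai et al. (2025) do, avoids the time derivative and the reassembly. It leaves a remainder involving the Hessian of the composite,

$$
\nabla^2(\ell\circ g)=(g')^{\mathsf T}\,(\nabla^2\ell\circ g)\,g'+\sum_i(\partial_i\ell\circ g)\,\nabla^2g_i .
$$

If this Hessian were bounded, the expansion would finish the proof at once. The hypotheses do not bound it. It is already unbounded for $\ell(b)=(a-b)^2$ and $g(w)=w+(t_n-\epsilon)\sin w$ with $n\ge2$. To complete the expansion, one must estimate both terms along the random segment from $\hat w$ to $w$, and then prove integrability uniformly over grids.

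Eq. (1) removes that task. We never differentiate $\ell\circ g$, and the unbounded factor $\nabla\ell$ never appears. The only random error terms are a conditional variance and its square, and Gaussian moments bound both.

### 6.2. Sharpness

Both examples below use $D=1$, $p_{\rm data}=\mathcal N(0,1)$, $\lambda\equiv1$, $d(a,b)=(a-b)^2$, and uniform grids. The score $-y/(1+t^2)$ is square integrable, as the original theorem requires.

**The rate.** Let both networks be the identity. Then $\mathcal L^N_{\rm CT}=\Delta t^2$ and $\mathcal L^N_{\rm CD}=\Delta t^2\,\mathbb E[t_{n+1}^2/(1+t_{n+1}^2)]$. The gap is at least $\Delta t^2/(1+T^2)$, so the order in (a) is optimal. This is an instance of the discrepancy found by Issenhuth et al. (2025).

**The size of the losses.** Smoothness of $f_\theta$ and finiteness of each loss cannot replace the condition in (a).

**Proposition 1.** *There are $C^\infty$ consistency models satisfying the hypotheses of Theorem 2 for which both losses are finite and $\mathcal L^N_{\rm CT}-\mathcal L^N_{\rm CD}\ge1$ for every $N\ge3$.*

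*Proof.* We take a concave target network and let the online network amplify its Jensen gap; see Appendix A.4. ∎

## 7. Conclusion

We have derived the agreement of consistency training and distillation by moving one conditional expectation through two functions, one at a time. Jensen's inequality controls both moves, with an explicit constant and the optimal order. Like the original theorem, the result compares loss values only, so the cautions of Song & Dhariwal (2023) about optimization still apply.

## Appendix A. Proofs

### A.1. Notations

All vector norms are Euclidean, and $\operatorname{Var}(v)=\mathbb E\|v-\mathbb Ev\|^2$. We write $\mathbb E'$ and $\operatorname{Var}'$ for the mean and variance conditional on $(n,y)$. We also abbreviate

$$
g=f_{\theta^-}(\cdot,t_n),\qquad \ell=d\big(f_\theta(y,t_{n+1}),\cdot\big).
$$

Both are fixed functions once $(n,y)$ is given.

### A.2. Consistency Distillation

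*Proof of Theorem 1.* Let $F_k=f_\theta(\cdot,t_k)$. Let $\Psi_k$ be the exact flow from $t_{k+1}$ to $t_k$, and let $\hat\Psi_k$ be the solver step. Since $\lambda$ and $p_{t_{k+1}}$ are positive, zero loss forces $F_{k+1}=F_k\circ\hat\Psi_k$ almost everywhere. Therefore

$$
\|F_{k+1}(u)-F_k(\Psi_k(u))\|\le LC_0\,\Delta t^p\,(t_{k+1}-t_k)
$$

for almost every $u$. The left side is continuous, so this holds for every $u$.

Now let $(x_t)$ be the trajectory through $(x,t_n)$. The boundary condition gives $f(x,t_n;\phi)=x_{t_1}=F_1(x_{t_1})$, and hence

$$
\|F_n(x)-f(x,t_n;\phi)\|\le\sum_{k<n}\|F_{k+1}(x_{t_{k+1}})-F_k(x_{t_k})\|\le LC_0(T-\epsilon)\,\Delta t^p.\qquad∎
$$

### A.3. Consistency Training

We need two standard consequences of Jensen's inequality. The first is a vector form of Hölder's defect estimate (Steele, 2004, Chapter 6). The second is a form of the self-bounding property of nonnegative smooth functions (see Srebro et al., 2010), which we deduce from the first.

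**Lemma 1.** *Let $\varphi:\mathbb R^D\to\mathbb R^m$ be $C^2$ with $\|\varphi''\|\le M$.*

*(a) Every square-integrable random vector $v$ satisfies*

$$
\|\mathbb E\varphi(v)-\varphi(\mathbb Ev)\|\le\tfrac M2\operatorname{Var}(v).
$$

*(b) If $m=1$ and $\varphi\ge0$, then for all $a,b\in\mathbb R^D$ and $\eta>0$,*

$$
\varphi(b)\le(1+\eta)\Big(\varphi(a)+\tfrac{M}{2\eta}\|b-a\|^2\Big).
$$

*Proof.* (a) For a unit vector $u$, the function $\frac M2\|\cdot\|^2-\langle u,\varphi(\cdot)\rangle$ has a bounded, positive semidefinite Hessian. It is thus convex, with at most quadratic growth. Jensen's inequality for this function reads $\langle u,\mathbb E\varphi(v)-\varphi(\mathbb Ev)\rangle\le\frac M2\operatorname{Var}(v)$. Maximize over $u$.

(b) Let $v=b$ with probability $1/(1+\eta)$, and let $v=a-(b-a)/\eta$ otherwise. Then $\mathbb Ev=a$ and $\operatorname{Var}(v)=\|b-a\|^2/\eta$. Since $\varphi\ge0$, we have $\mathbb E\varphi(v)\ge\varphi(b)/(1+\eta)$. Apply (a). ∎

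*Proof of Theorem 2.*

**Step 1: the mean and variance of $w$.** Put $t=t_{n+1}$. The gradient $\nabla\gamma_t(u)=-u\gamma_t(u)/t^2$ is bounded, so we may differentiate $p_t$ under the integral. With Bayes' rule, this gives Tweedie's formula (Efron, 2011):

$$
-t\nabla\log p_t(y)=\int\frac{y-x}{t}\,\frac{\gamma_t(y-x)}{p_t(y)}\,p_{\rm data}(\mathrm dx)=\mathbb E'z .
$$

Since $w=y-(t_{n+1}-t_n)z$, the Euler step is $\hat w=\mathbb E'w$. Moreover, $V:=\operatorname{Var}'(w)\le\Delta t^2\,\mathbb E'\|z\|^2$, so

$$
\mathbb EV\le D\,\Delta t^2,\qquad \mathbb E[V^2]\le\Delta t^4\,\mathbb E\|z\|^4=D(D+2)\,\Delta t^4. \tag{4}
$$

Name the three terms of Eq. (1):

$$
P=\mathbb E'\ell(g(w)),\qquad Q=\ell(\mathbb E'g(w)),\qquad R=\ell(g(\mathbb E'w)).
$$

Then $\mathcal L^N_{\rm CT}=\mathbb E[\lambda(t_n)P]$ and $\mathcal L^N_{\rm CD}=\mathbb E[\lambda(t_n)R]$.

**Step 2: moving $\mathbb E'$ through $\ell$.** By the boundary condition, $\partial_xf_{\theta^-}=I$ at time $\epsilon$. The time derivative of this Jacobian has operator norm at most $B$, so $g$ is $L_0$-Lipschitz. Hence

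$$
|P-Q|\overset{(i)}{\le}\tfrac K2\operatorname{Var}'(g(w))\overset{(ii)}{\le}\tfrac K2\,\mathbb E'\|g(w)-g(\mathbb E'w)\|^2\le\tfrac K2L_0^2V. \tag{5}
$$

Here (i) is Lemma 1(a) for $\ell$, and (ii) holds because the mean minimizes mean squared distance.

**Step 3: moving $\mathbb E'$ through $g$.** Lemma 1(a) for $g$ gives

$$
\|\mathbb E'g(w)-g(\mathbb E'w)\|\le\tfrac B2V. \tag{6}
$$

The values of $\ell$ at these two points are $Q$ and $R$. Apply Lemma 1(b) to them in both orders, and use Eq. (5) to replace $Q$ by $P$:

$$
P\le(1+\eta)(R+S),\qquad R\le(1+\eta)(P+S),\qquad S:=\frac{KL_0^2V}{2}+\frac{KB^2V^2}{8\eta}. \tag{7}
$$

Take $\eta=\Delta t^2$, so that $\mathbb E[\lambda(t_n)S]\le C\Delta t^2$ by Eq. (4). Multiplying Eq. (7) by $\lambda(t_n)$ and taking expectations proves Eq. (3). All terms are nonnegative, so this is valid even for infinite losses.

Finally, if the smaller loss $\mathcal L_{\min}$ is finite, Eq. (3) bounds the gap by $\Delta t^2\big(\mathcal L_{\min}+C(1+\Delta t^2)\big)$, which gives (a). It also gives $\mathcal L^N_{\rm CT}\ge\mathcal L^N_{\rm CD}/(1+\Delta t^2)-C\Delta t^2$, which gives (b). ∎

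**Remark 1.** The losses may in fact grow. Choosing $\eta=\Delta t^2/\sqrt{1+\mathcal L_{\min}}$ in Eq. (7) bounds the gap by $O(\Delta t^2\sqrt{1+\mathcal L_{\min}})$. So the original $o(\Delta t)$ conclusion holds whenever $\mathcal L_{\min}=o(\Delta t^{-2})$.

**Remark 2.** The proof also covers other solvers and inexact scores. Suppose that $\delta^2:=\mathbb E\|\Phi(y,t_{n+1};\phi)-\mathbb E'z\|^2\le1$, and take $R=\ell(g(\hat w))$. Replacing $g(\mathbb E'w)$ by $g(\hat w)$ in Eq. (6) adds $L_0\Delta t\,\|\Phi-\mathbb E'z\|$ to its right side. With $\eta=\Delta t(\Delta t+\delta)$, bounded losses then differ by $O(\Delta t^2+\delta\,\Delta t)$.

### A.4. Unbounded Losses

*Proof of Proposition 1.* In the setting of Section 6.2, take

$$
f_{\theta^-}(x,t)=x-(t-\epsilon)\sqrt{1+x^2},\qquad f_\theta(x,t)=x+c(x,t).
$$

The target network satisfies the boundary condition and has bounded second derivatives.

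To define $c$, let $\tau_N=\epsilon+2(T-\epsilon)/(N-1)$ be the third point of the $N$-point grid, for $N\ge3$. Choose pairwise disjoint open intervals $I_N\subset(\epsilon,\infty)$ with $\tau_N\in I_N$. Let $c_N\ge0$ be smooth, compactly supported in $(N,N+1)\times I_N$, and not identically zero on the line $t=\tau_N$. Set $c=\sum_Na_Nc_N$, with coefficients $a_N\ge0$ to be chosen.

The sum is locally finite, so $c$ is smooth. It vanishes at $t=\epsilon$ and is bounded for each fixed $t$. Thus $f_\theta$ is a consistency model and all losses are finite. Expanding the squares gives

$$
\mathcal L^N_{\rm CT}-\mathcal L^N_{\rm CD}=G_N+2\,\mathbb E\big[c(y,t_{n+1})\big(g(\mathbb E'w)-\mathbb E'g(w)\big)\big],
$$

where $G_N$ is the finite gap for $c=0$.

Since $g$ is concave, $g(\mathbb E'w)-\mathbb E'g(w)\ge0$. The inequality is strict when $n=2$, because $g$ is then strictly concave and $w$ is conditionally a nondegenerate Gaussian. In that case $t_{n+1}=\tau_N$. The gap is therefore at least $G_N+a_N\kappa_N$, where $\kappa_N>0$ does not depend on the coefficients. Taking $a_N=(1+|G_N|)/\kappa_N$ makes every gap at least $1$. ∎
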